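\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry,algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=black]{hyperref}
\numberwithin{equation}{section}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\F}{\mathcal F}
\newcommand{\Ocal}{\mathcal O}

\begin{document}
\title{A short convergence proof for the branch-and-filter method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Dimou's global convergence theorem for the
\textit{branch-and-filter} method in mixed-integer linear programming. The
iterates of the method may be unbounded, but their fractional parts are not.
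Along a subsequence on which the fractional parts converge, replacing them by
their limit eventually turns each iterate into an exact optimal solution. All
the asymptotic claims of the theorem follow from this one observation, without
projection of polyhedra or Hoffman's error bound. The assumptions are unchanged,
and the conclusion is slightly stronger: the distance from the iterates to the
optimal set tends to zero.
\end{abstract}

\section{Introduction}\label{sec:intro}

This note concerns the mixed-integer linear program (MILP)
\begin{equation}\label{eq:milp}
 \inf\,\{c^\top x:\ Ax\le b,\ x\in\Z^p\times\R^q\},
\end{equation}
where $p\ge1$, $q\ge0$, $n:=p+q$, $A\in\Q^{m\times n}$, $b\in\Q^m$ and
$c\in\Q^n$. Dimou \cite{dimou} recently proposed a variant of branch-and-bound
\cite{land} for \eqref{eq:milp}, called \textit{branch-and-filter} (BF). It
selects nodes with two devices adapted from nonlinear programming, a filter
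\cite{fl,chin} and a funnel \cite{gould}. The main result of that paper
\cite[Theorem~3.6]{dimou} says that (BF) either stops with a correct answer or
produces iterates that approach the feasible set while their values approach the
optimum. No bounds on the variables are assumed.

The lack of bounds is the difficulty, since the iterates need not have a limit
point. The proof in \cite{dimou}, the only one we know of, rests on four lemmas
and treats an infinite run in four stages. A subsequence argument shows that the
integrality violation vanishes. Feasibility of \eqref{eq:milp} is then obtained
by projecting the relaxation onto the integer variables and bounding the distance
from this rational polyhedron to the lattice points outside it. Next, the funnel
bounds the objective values from above. Finally, Hoffman's error bound
\cite{hoffman} is used to repair the continuous variables after rounding, which
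bounds the objective values from below.

Our aim is to show that a single subsequence suffices. We choose it so that the
fractional parts of \emph{all} coordinates of the iterates $x_k$, the continuous
ones included, converge to a vector $r$. We then check that
$\lfloor x_k\rfloor+r$ is eventually an optimal solution. Feasibility, attainment
of the optimum and every limit in the theorem follow together. The only tool in
this argument is the Bolzano--Weierstrass theorem.

The ingredients have precedents. That a slanting filter forces the violation to
zero goes back to Chin and Fletcher \cite{chin} and to Fletcher, Leyffer and
Toint \cite[Lemma~1]{flt}; we use the subsequence form of the argument given in
\cite{dimou}. Our two lemmas condense Lemmas~3.1--3.4 of \cite{dimou} and are
proved here in full. Moving points into a bounded set by integer translations is
familiar from the textbook proof \cite[Section~16.2]{schrijver} of Meyer's
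theorem on integer hulls \cite{meyer}. There the translations are recession
directions supplied by the Minkowski--Weyl decomposition, whereas we translate by
all of $\Z^n$ and need no decomposition. Our check of the linear inequalities is
the rounding principle behind Chv\'atal--Gomory cuts \cite{chvatal}, which
\cite{dimou} applies to the projected polyhedron. Related stability results and
rounding error bounds for mixed-integer problems are given by Bank and Mandel
\cite{bank} and by Stein \cite{stein}; we do not use them.

Section~\ref{sec:algorithm} recalls the method, Section~\ref{sec:theory} contains
the whole proof, and Section~\ref{sec:discussion} comments on its scope.

\section{Algorithm overview}\label{sec:algorithm}

This section restates Algorithms~1 and~2 of \cite{dimou}. We drop the iteration
index from the incumbent, the pool, the lower bound and the filter, so that these
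symbols always denote current values.

\subsection{Notation}

Let $f(x):=c^\top x$, $P:=\{x\in\R^n:Ax\le b\}$ and
$X:=P\cap(\Z^p\times\R^q)$, and put
\[
 z^*:=\inf_{x\in X}f(x),\qquad X^*:=\{x\in X:f(x)\le z^*\}.
\]
Thus $X^*$ is the closed, possibly empty, set of optimal solutions. An infimum
over the empty set is $+\infty$, and so is the distance to the empty set. The
\textit{integrality violation} of $x=(z,y)\in\R^p\times\R^q$ is
\[
 h(x):=\max_{1\le i\le p}\dist(z_i,\Z)\in[0,1/2].
\]
The function $h$ is Lipschitz, is invariant under translation by $\Z^n$, and
vanishes exactly on $\Z^p\times\R^q$.

\subsection{Nodes and incumbent update}

A node $N$ carries a polyhedron $P(N)\subseteq P$ and the set
$X(N):=P(N)\cap X$; the root carries $P$. Solving the linear program (LP) of $N$
gives a minimizer $x_N$ of $f$ over $P(N)$, unless $P(N)=\varnothing$. The open
nodes form the \textit{pool} $\Ocal$, with lower bound
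\[
 \ell:=\inf\{f(x):x\in P(N),\ N\in\Ocal\}.
\]
The \textit{incumbent} $U$ is the value of a stored point of $X$, or $+\infty$ if
none is stored. To \textit{update $U$ with} $x=(z,y)\in X$, one minimizes $f$
over the points of $P$ whose first $p$ coordinates equal $z$, and stores the
minimizer if its value is below $U$. Hence $U$ never increases, and $U\le f(x)$
after the update.

The \textit{global test} stops the algorithm if $U\le\ell$. It then reports
$X=\varnothing$ if $U=+\infty$, and returns the stored point otherwise. Since
$\ell=+\infty$ for an empty pool, this covers both stopping tests of
\cite{dimou}.

\subsection{The filter and funnel mechanisms}

Fix $\beta,\gamma\in(0,1)$, $\delta>0$ and a continuous nondecreasing function
$\omega:[0,1/2]\to[0,\infty)$ with $\omega(0)=0$. With $x_0$ the root LP
solution, define
\[
 g(x,U):=\begin{cases}
 \max\{0,\,f(x_0)+\delta-f(x)\}&\text{if }U=+\infty,\\
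 U-f(x)&\text{if }U<+\infty.
 \end{cases}
\]
Each iterate $x_k$ is recorded as the pair $(h_k,g_k):=(h(x_k),g(x_k,U))$, with
$U$ taken at the time of recording. The \textit{filter} $\F$ is a set of recorded
pairs. A pair $(h',g')$ \textit{passes} the entry $(h_i,g_i)$ if
\begin{equation}\label{eq:pass}
 h'\le\beta h_i\qquad\text{or}\qquad g'\le g_i-\gamma h'.
\end{equation}
A point $x$ in the polyhedron of an open node is \textit{admissible} if
$f(x)\le U$, the pair $(h(x),g(x,U))$ passes every entry of $\F$, and $x$
satisfies the \textit{funnel} inequality
\begin{equation}\label{eq:funnel}
 f(x)\le\ell+\omega(h(x)).
\end{equation}
Note that $g(x,U)\ge0$ for every admissible $x$.

\subsection{The restoration phase}

When no open node has an admissible LP solution, an oracle is called on a node
$N\in\Ocal$. Its possible answers are:
\begin{description}
\item[(OR1)] a certificate that $f\ge U$ on $X(N)$;
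\item[(OR2)] a minimizer of $f$ over $X(N)$, of value below $U$;
\item[(OR3)] an admissible point $x\in P(N)\setminus X(N)$.
\end{description}
After (OR3), the node $N$ is exchanged for any node $Z$, possibly $N$ itself,
such that
\begin{equation}\label{eq:replace}
 x\in P(Z)\subseteq P(N)\qquad\text{and}\qquad
 f\ge U\ \text{ on }X(N)\setminus X(Z).
\end{equation}
Algorithm~\ref{alg:bf} assembles these parts.

\begin{algorithm}[ht]
\caption{Branch-and-filter (BF) \cite{dimou}}\label{alg:bf}
\small
\begin{algorithmic}
\State If $P=\varnothing$, stop and report $X=\varnothing$. If the root LP
solution $x_0$ lies in $X$, stop and return it.
\State Let $Z$ be the root. Set $\Ocal:=\{Z\}$, $U:=+\infty$,
$(h_0,g_0):=(h(x_0),\delta)$ and $\F:=\{(h_0,g_0)\}$.
\For{$k=0,1,2,\ldots$}
 \State Branch on $Z$, exchange it in $\Ocal$ for its children, and solve their
 LPs.
 \State Remove each child $N$ with $P(N)=\varnothing$.
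 \State For each child $N$ with $x_N\in X$, update $U$ with $x_N$ and remove $N$.
 \State Remove each open node $N$ with $f(x_N)\ge U$, and run the global test.
 \If{$x_N$ is admissible for some $N\in\Ocal$}
  \State Set $x_{k+1}:=x_N$ and $Z:=N$.
 \Else
  \Repeat
   \State Run the global test, then call the oracle on some $N\in\Ocal$.
   \State On (OR1), remove $N$. On (OR2), update $U$ with the returned point and
   remove $N$.
  \Until{the answer is (OR3)}
  \State Let $x_{k+1}$ be the returned point, and exchange $N$ in $\Ocal$ for a
  node $Z$ as in \eqref{eq:replace}.
 \EndIf
 \State Delete from $\F$ the entries with $h_i\ge h_{k+1}$ and $g_i\ge g_{k+1}$,
 and insert $(h_{k+1},g_{k+1})$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Global convergence and optimality}\label{sec:theory}

The standing assumptions are those of \cite{dimou}:
\begin{description}
\item[(F1)] The function $f$ is bounded below on $P$.
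\item[(F2)] Every LP is solved exactly. Branching on $Z$ takes finitely many
steps and yields finitely many children $N_1,\dots,N_s$, $s\ge1$, with
$P(N_j)\subseteq P(Z)$ and $\bigcup_jX(N_j)=X(Z)$.
\item[(F3)] Every oracle call ends in finitely many steps with exactly one of the
answers (OR1)--(OR3).
\end{description}
By (F1), $z^*>-\infty$ and every feasible LP in the algorithm has a minimizer. We
need one invariant of the filter and one of the pool.

\begin{lemma}\label{lem:filter}
For all iterates $i<j$, either $h_j\le\beta h_i$ or $g_j\le g_i-\gamma h_j$.
\end{lemma}

\begin{proof}
Lowering $h_i$ or $g_i$ can only make \eqref{eq:pass} harder to satisfy, and an
entry is deleted only in favor of one that is no larger in either coordinate. So
a pair that passes every current entry passes every entry inserted so far.
\end{proof}

\begin{lemma}\label{lem:bound}
From initialization on, $\min\{U,\ell\}\le z^*\le U$.
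\end{lemma}

\begin{proof}
The right inequality holds because a finite $U$ is the value of a feasible point.
For the left one, it suffices to show that each $x\in X$ lies in an open node or
has $f(x)\ge U$. Initially $x$ lies in the root, and branching keeps it in an
open node by (F2). If $x$ is lost through (OR1) or \eqref{eq:replace}, then
$f(x)\ge U$ by definition. In any other removal of a node $N$ containing $x$, we
have $f(x)\ge f(x')\ge U$ at the time of removal, where $x'$ is $x_N$ or the
point returned by (OR2). Since $U$ never increases, $f(x)\ge U$ then remains
true.
\end{proof}

The following is \cite[Theorem~3.6]{dimou}, with the added conclusion that
$\dist_2(x_k,X^*)\to0$.

\begin{theorem}\label{th:main}
Under (F1)--(F3), each run of Algorithm~\ref{alg:bf} does exactly one of the
following:
\begin{enumerate}
\item it stops after finitely many steps and correctly reports $X=\varnothing$;
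\item it stops after finitely many steps and returns a point of $X^*$;
\item it generates infinitely many iterates $x_k\in P$, and these satisfy
$h(x_k)\to0$ and $f(x_k)\to z^*\in\R$.
\end{enumerate}
In the last case $\dist_2(x_k,X)\le\dist_2(x_k,X^*)\to0$, and $X^*$ contains all
limit points of $\{x_k\}$.
\end{theorem}

\begin{proof}
Each outer iteration is finite by (F2) and (F3), because the pool is finite and
every oracle call removes a node or ends the restoration loop. The two stops at
the root are correct since $X\subseteq P$. At any later stop $U\le\ell$, so
$U=z^*$ by Lemma~\ref{lem:bound}. This is outcome~1 if $U=+\infty$, and outcome~2
otherwise.

Now let the run be infinite. Each $x_k$ with $k\ge1$ is selected right after a
global test has found $\ell<U$, and then $\ell\le z^*$ by Lemma~\ref{lem:bound}.
With \eqref{eq:funnel}, this gives
\begin{equation}\label{eq:approx}
 Ax_k\le b,\qquad c^\top x_k\le z^*+\omega(h_k),
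\end{equation}
where for the moment $z^*$ may be $+\infty$. We claim that
\begin{equation}\label{eq:claim}
 \dist_2(x_k,X^*)\to0.
\end{equation}
This implies all remaining assertions. Indeed, it forces $X^*\ne\varnothing$, so
$z^*$ is finite; the Lipschitz functions $h$ and $f$ equal $0$ and $z^*$ on
$X^*$; and $X^*$ is a closed subset of $X$.

It is enough to show that every subsequence has a further subsequence along which
\eqref{eq:claim} holds. Let $\lfloor x_k\rfloor\in\Z^n$ be obtained by rounding
down all $n$ coordinates. The vectors $x_k-\lfloor x_k\rfloor$ lie in $[0,1]^n$,
so any subsequence has a further one, indexed by $K$ say, along which they
converge to some $r$. From now on $k$ runs through $K$. Put
\[
 \widehat x_k:=\lfloor x_k\rfloor+r,\qquad\text{so that}\qquad
 \widehat x_k-x_k\to0.
\]
We finish by checking that $\widehat x_k\in X^*$ for all large $k$.

\textit{Integrality.} By periodicity and continuity,
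$h_k=h(x_k-\lfloor x_k\rfloor)\to h(r)$. Suppose that $h(r)>0$. As $\beta<1$, all
large $i<j$ in $K$ satisfy $h_j>\beta h_i$ and $h_j>h(r)/2$, so
Lemma~\ref{lem:filter} gives $g_j\le g_i-\gamma h(r)/2$. Then $g_k\to-\infty$,
contrary to $g_k\ge0$. Hence $h_k\to0$ and $h(\widehat x_k)=h(r)=0$, that is,
$\widehat x_k\in\Z^p\times\R^q$.

\textit{Inequalities.} Let $a^\top x\le\alpha$ be one of the finitely many
inequalities defining $X^*$: a row of $Ax\le b$ or, if $z^*$ is finite,
$c^\top x\le z^*$. Since $\omega(h_k)\to0$ and $\widehat x_k-x_k\to0$,
\eqref{eq:approx} gives $\limsup_k a^\top\widehat x_k\le\alpha$. If $D\ge1$ is a
common denominator of the entries of $a$, then all the numbers
$a^\top\widehat x_k$ lie in the fixed arithmetic progression
$a^\top r+\frac1D\Z$. This progression has a least term $\alpha'>\alpha$. For all
large $k$ we have $a^\top\widehat x_k<\alpha'$, and therefore
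$a^\top\widehat x_k\le\alpha$.
\end{proof}

Rationality entered only through the denominator $D$, so $b$ may be any real
vector. The next example shows that $A$ cannot be an arbitrary real matrix.

\begin{example}
Let $p=2$, $q=0$, $f(z)=z_1$ and $P=\{(t,\sqrt2\,t):t\ge1\}$, so that
$X=\varnothing$. The positive multiples of $\sqrt2$ are dense modulo $1$, so
there are integers $1=t_0<t_1<\cdots$ for which the points
$x_k:=(t_k,\sqrt2\,t_k)$ satisfy $h(x_{k+1})\le\beta h(x_k)$. Assumption (F2)
allows iteration $k$ to create the single child $P\cap\{z_1\ge t_{k+1}\}$. Its LP
solution $x_{k+1}$ has value $\ell$ and meets the first alternative of
\eqref{eq:pass} for every entry, so it is admissible. The run is infinite
although the problem is infeasible.
\end{example}

\section{Discussion}\label{sec:discussion}

The proof treats the objective as one more rational inequality, which is why
feasibility and optimality need no separate arguments. The resulting limit
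\eqref{eq:claim} is informative even when the iterates have no limit point. For
instance, in an infinite run $\dist_2(x_k,X^*)<1/2$ for all large $k$. Rounding
the first $p$ coordinates of such an $x_k$ to the nearest integers gives those of
an optimal solution, and one LP in the remaining variables then solves
\eqref{eq:milp} exactly.

On the other hand, compactness does not say how large $k$ must be. The longer
argument of \cite{dimou} also yields the constants that appear in the separate
iteration complexity bound \cite[Theorem~4.2]{dimou}. We have not reproved that
bound here.

\end{document}
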